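# Differentially Private Nonconvex-Nonconcave Minimax Learning with a Low-Dimensional Player

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find a stationary point of a smooth stochastic minimax problem with no convexity or concavity. Let the two players have dimensions $d\ge k$. Existing general bounds grow linearly in $d$. We show that, at any fixed sufficiently small accuracy, the sample complexity is $\Theta(k)$ without privacy and
$$\Theta\Big(\frac{k+\sqrt{d\log(1/\delta)}}{\epsilon}\Big)$$
under $(\epsilon,\delta)$-differential privacy. Our algorithm lets both players descend and searches only over the starting point of the smaller player. Sharing one noise sequence among all starting points makes the privacy costs of the search and of the gradient steps add. For accuracy $\alpha$, the nonprivate algorithm uses $O(k/\alpha^4)$ samples, whatever the value of $d$. The additive private bound has a factor $e^{O(1/\alpha^2)}$ on the term $k$. We also give a private bound that is polynomial in $1/\alpha$, with $\sqrt{dk}$ in place of $k$.

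## 1 Introduction

Many learning problems are games between a large model and a small opponent. A network may be trained against a few parameters of a data transformation, a parameterized reweighting of subpopulations, or a small critic. The payoff need not be convex for one player or concave for the other, so the usual goal is a first-order stationary point. When the payoff is computed from personal records, that point should also satisfy differential privacy (DP).

For a single player, the role of the dimension is understood. Stochastic gradient descent finds an $\alpha$-stationary point with $O(\alpha^{-4})$ samples in any dimension [9]. At fixed accuracy, approximate DP raises the cost to order $\sqrt d$ [2]. Similar guarantees hold for two players when the payoff is strongly concave in one of them [22, 24].

Without such structure, the only general method known to us is to cover the whole domain. Uniform convergence of gradients [14] and the exponential mechanism [13] then use $\widetilde O(d/\alpha^2+d/(\alpha\epsilon))$ samples on a bounded domain, where $d$ is the larger dimension. This leaves open whether a small nonconcave opponent already forces a sample size proportional to the size of the model.

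We show that it does not, and we determine the dependence on both dimensions. There are two difficulties.

First, gradient descent ascent can cycle. We let both players descend, while the smaller player is repelled from its feasible set. A potential then decreases along every run, and any run whose dual iterate ends near its feasible set is nearly stationary on average. Brouwer's theorem gives a dual starting point with this property for every dataset. The search for it is only $k$-dimensional.

Second, the successful starting point depends on the privacy noise, so the selected run may carry atypical noise. A generic analysis of this selection multiplies the $\sqrt d$ cost by $\sqrt k$. We avoid the product by giving all runs the same noise and comparing the algorithm with versions of itself that extrapolate beyond the neighboring dataset.

Our contributions are as follows.

- We give an algorithm that finds an $\alpha$-stationary point of any smooth minimax problem from $O(k/\alpha^4)$ samples.
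- We prove that it can be made $(\epsilon,\delta)$-DP with sample size
$$O\Big(\frac{\sqrt{d\log(1/\delta)}}{\alpha^3\epsilon}+\frac1\epsilon\min\Big\{k\,e^{O(1/\alpha^2)},\ \frac{\sqrt{dk}}{\alpha^4}\Big\}\Big).$$
- We prove lower bounds showing that, at fixed accuracy, the dependence on $d$, $k$, $\epsilon$ and $\delta$ is optimal up to constant factors.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathcal P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The map $J$ is $J(x,y)=(x,-y)$. The letters $c,C$, possibly with subscripts, denote positive absolute constants.

## 2 Related Work

**Private minimax optimization.** Near-optimal rates are known for convex-concave problems [3, 7]. For nonconvex problems, the guarantees of [22, 23, 24, 25] assume strong concavity in the dual variable. As in [25], we use one time scale and perturb both gradient blocks with Gaussian noise of the same variance. Our second selection rule is a form of private selection from private candidates [12]. Our first rule, which gives the additive bound, needs a different analysis.

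**Nonconvex-nonconcave problems.** Dimension-free guarantees are available under further assumptions, such as a weak Minty solution [1], a Kurdyka–Łojasiewicz property [11], or a dual domain of small diameter [15]. In general the problem is PPAD-hard [5] and needs exponentially many gradient queries [6]. These results do not bound the sample complexity, because one sample reveals an entire loss function.

Our lower bound adapts the gadget of [5, 6], which uses many copies of a fixed-point problem with different quadratic weights. We combine it with a path construction in the style of [10, 20], arranged so that all constants are independent of the dimension. Our upper bound is a discrete form of the linking argument of critical point theory [18]. It uses the normal map [19] and a signed variant of the merit function of [16].

## 3 Preliminaries

### 3.1 Stochastic Minimax Optimization

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^k$ be nonempty closed convex sets. Write $\mathcal Z=\mathcal X\times\mathcal Y$ and $\mathcal P=\mathcal P_{\mathcal Z}$. The problem is
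$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\qquad F(z)=\mathbb E_{\xi\sim\Xi}f(z;\xi).$$
The algorithm knows $f$ and receives $n$ independent records from the unknown distribution $\Xi$. We assume $d\ge k$. Exchanging the players and negating $f$ covers the other case, since it preserves stationarity.

The following assumption is in force throughout. Other bounds on $f$ and its derivatives reduce to it by scaling $f$.

**Assumption 3.1 (Bounded smooth losses).** For every $\xi$, the loss $f(\cdot;\xi)$ is differentiable on a neighborhood of $\mathcal Z$. On $\mathcal Z$ we have $|f|\le1$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.

### 3.2 Differential Privacy

**Definition 3.1 ($(\epsilon,\delta)$-DP).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
for every event $E$ and all datasets $S,S'$ that differ in one record.

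We take $0<\epsilon\le1$ and $0<\delta\le1/2$, and write $\ell=\log(4/\delta)$.

## 4 Algorithm

Split the $n=bT$ records into $T$ batches of size $b$. Let $F_t$ be the average loss on batch $t$, for $t=0,\dots,T-1$. For $z\in\mathbb R^{d+k}$ define
$$R_t(z)=\nabla F_t(\mathcal Pz)+4J(z-\mathcal Pz),$$
and define $R$ in the same way from $F$. These maps are $5$-Lipschitz.

Fix $(x_0,y_0)\in\mathcal Z$ and let $\eta=1/40$. Given a starting point $w\in\mathbb R^k$ and a noise sequence $\zeta=(\zeta_0,\dots,\zeta_{T-1})$, the *run* is
$$z_0=(x_0,w),\qquad z_{t+1}=z_t-\eta\,(R_t(z_t)+\zeta_t).\tag{1}$$
Each step is a $9/8$-Lipschitz map. Let $w_t$ be the dual block of $z_t$. The *miss* of the run is
$$D(w,\zeta)=\|w_T-y_0\|.$$

Put $\Lambda=(9/8)^T$ and $K=2kT$. Let $\mathcal W$ be a $\Lambda^{-1}$-net of the ball of radius $T$ around $y_0$ in $\mathbb R^k$, chosen with $|\mathcal W|\le(3T\Lambda)^k\le e^K$.

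> **Algorithm 1: Differentially Private Shooting**
>
> **Input:** the $T$ batches and a noise level $\sigma$ with $\sigma^2d\le1$. A noise sequence consists of independent vectors $\zeta_t\sim N(0,\sigma^2I_{d+k})$.
>
> 1. Select a run by one of two rules.
>    - **Option I (shared noise).** Draw one noise sequence $\zeta$. Select $w\in\mathcal W$ with probability proportional to $\exp(-K\,D(w,\zeta))$.
>    - **Option II (fresh noise).** Draw a uniform $w\in\mathcal W$ and a noise sequence $\zeta$. Repeat independently until $D(w,\zeta)\le1$.
> 2. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
>
> **Output:** $\hat z=\mathcal Pz_t$, taken from the selected run.

The other runs and the number of repetitions are not released.

## 5 Theoretical Results

### 5.1 Privacy Analysis

**Theorem 5.1 (Privacy).** Let $\sigma>0$. Algorithm 1 is $(\epsilon,\delta)$-DP if
$$b\ge\frac{8\sqrt\ell}{\sigma\epsilon}+\frac{K\Lambda}{\epsilon}\quad\text{(Option I)},\qquad b\ge\frac{8\sqrt{K+\ell}}{\sigma\epsilon}\quad\text{(Option II)}.$$

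*Proof sketch.* In Option I, changing one record can be offset along the selected run by a small shift of the noise. The shift moves every other run only slightly, so the selection probabilities barely change. What remains is a Gaussian likelihood ratio, evaluated on a run that was selected using the noise. We apply the same comparison to every real multiple of the change. This bounds the moment generating function of the log-likelihood ratio without a union bound over $\mathcal W$.

Option II conditions a Gaussian mechanism on an event that has probability at least $e^{-K}/2$ for every dataset. The full proof is in Appendix A. ∎

### 5.2 Utility Analysis

**Utility metric.** We use the displacement of one projected descent ascent step,
$$\mathfrak M(z)=\|z-\mathcal P(z-J\nabla F(z))\|,\qquad z\in\mathcal Z.$$
It vanishes exactly when neither player has a feasible direction of first-order improvement. It always satisfies $\mathfrak M\le1$.

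**Theorem 5.2 (Utility).** With either option,
$$\mathbb E\,\mathfrak M(\hat z)^2\le10^4\Big(\frac1T+\frac kb+\sigma^2d\Big).\tag{2}$$
Consequently, for $0<\alpha\le1$, the following sample sizes suffice for $\mathbb E\,\mathfrak M(\hat z)\le\alpha$:

1. without privacy, $n=O(k/\alpha^4)$;
2. with $(\epsilon,\delta)$-DP and Option I, $n=O\big(\frac{\sqrt{d\log(1/\delta)}}{\alpha^3\epsilon}+\frac{k\,e^{O(1/\alpha^2)}}{\epsilon}\big)$;
3. with $(\epsilon,\delta)$-DP and Option II, $n=O\big(\frac{\sqrt{d\log(1/\delta)}}{\alpha^3\epsilon}+\frac{\sqrt{dk}}{\alpha^4\epsilon}\big)$.

The expected number of gradient evaluations is at most $2e^{2kT}n$.

The proof is in Appendix B.

### 5.3 Lower Bounds

The next theorem applies to all algorithms, including those with unlimited computation. It is proved in Appendix C.

**Theorem 5.3 (Lower bounds).** There are absolute constants $c$ and $k_0$ with the following property. Let $d\ge k\ge k_0$, and let $\mathcal X,\mathcal Y$ be the unit balls. In each case below there is a loss satisfying Assumption 3.1 such that every algorithm of the stated kind has, for some $\Xi$:

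1. $\mathbb E\,\mathfrak M\ge c\min\{1,k/n\}$, with no privacy requirement;
2. $\mathbb E\,\mathfrak M\ge c\min\{1,k/(n(\epsilon+\delta))\}$, under $(\epsilon,\delta)$-DP;
3. $\mathbb E\,\mathfrak M\ge c\min\{1,\sqrt{d\log(1/\delta)}/(n\epsilon)\}$, under $(\epsilon,\delta)$-DP with $e^{-d/32}\le\delta\le\epsilon^2/d$.

Part 3 is the known lower bound for private mean estimation [21]. We include a proof in the form needed here. Theorems 5.2 and 5.3 together give our main conclusion.

**Corollary 5.4.** Fix $0<\alpha<c$. In the setting of Theorem 5.3, the sample complexity of achieving $\mathbb E\,\mathfrak M\le\alpha$ is $\Theta(k)$ without privacy. Under $(\epsilon,\delta)$-DP with $e^{-d/32}\le\delta\le\epsilon^2/d$, it is $\Theta\big((k+\sqrt{d\log(1/\delta)})/\epsilon\big)$. The implied constants depend only on $\alpha$.

**Discussion.** At fixed accuracy, an arbitrary smooth opponent with up to $\sqrt d$ parameters changes the private sample complexity of minimization by only a constant factor.

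We do not determine the optimal dependence on $\alpha$. In particular, we do not know whether the additive bound holds with a factor polynomial in $1/\alpha$. Algorithm 1 also uses a number of gradient evaluations exponential in $k/\alpha^2$. A bound polynomial in both dimensions and $1/\alpha$ is ruled out by [6].

## 6 Conclusions

At fixed accuracy, the statistical cost of a smooth minimax problem is linear in the dimension of the smaller player. The larger player contributes nothing without privacy, and contributes the square root of its dimension under approximate DP. Both statements are tight. The main remaining question is the joint dependence on the dimensions and the accuracy.

## A Proof of Theorem 5.1

All lemmas are proved in Appendix D.

Call a noise sequence *good* if $\sum_t\|\zeta_t\|\le39T$. Since $\mathbb E(\sum_t\|\zeta_t\|)^2\le2T^2\sigma^2d$, a Gaussian noise sequence fails to be good with probability at most $\sigma^2d/2$.

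**Lemma A.1 (A successful run exists).** For every dataset and every good $\zeta$, some $w\in\mathcal W$ has $D(w,\zeta)\le1$.

In particular, each trial of Option II succeeds with probability at least $1/(2|\mathcal W|)\ge e^{-K}/2$.

*Proof of Theorem 5.1.* We show that the whole selected run $(w,z_1,\dots,z_T)$ is private. Let $S$ and $S'$ differ in batch $t_0$. Put
$$U=R'_{t_0}-R_{t_0},\qquad h=\frac2{b\sigma},$$
where the prime refers to $S'$. Then $\|U(z)\|\le2/b$ for all $z$.

**Option I.** For $a\in\mathbb R$, consider the algorithm with $R_{t_0}$ replaced by $R_{t_0}+aU$. The values $a=0$ and $a=1$ correspond to $S$ and $S'$. Let $\pi_a(w\mid\zeta)$ be its selection probability, and let $p_a$ be the density of its selected run.

Fix a run $(w,z_1,\dots,z_T)$. For each $a$, exactly one noise sequence $\zeta^a$ produces it. Writing $\zeta=\zeta^0$, we have
$$\zeta^a_{t_0}=\zeta_{t_0}-aU(z_{t_0}),\qquad\zeta^a_t=\zeta_t\quad(t\ne t_0).$$
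The map from the noise to the run is triangular, with a constant Jacobian that does not depend on $a$. Hence
$$\log\frac{p_a}{p_0}=aM-\frac{a^2\|U(z_{t_0})\|^2}{2\sigma^2}+\log\frac{\pi_a(w\mid\zeta^a)}{\pi_0(w\mid\zeta)},\qquad M=\frac{\langle\zeta_{t_0},U(z_{t_0})\rangle}{\sigma^2}.$$

To bound the last term, take any $\tilde w\in\mathcal W$ and compare its runs under $(0,\zeta)$ and $(a,\zeta^a)$. They agree through time $t_0$, where both equal some point $\tilde z$. At time $t_0+1$ they are at distance
$$\eta|a|\,\|U(\tilde z)-U(z_{t_0})\|\le\frac{|a|}{10b}.$$
Afterwards they follow the same $9/8$-Lipschitz steps, so their misses differ by at most $|a|\Lambda/(10b)$. This holds for every $\tilde w$. Both the weight of $w$ and the sum of all weights therefore change by a factor of at most $\exp(|a|K\Lambda/(10b))$ in either direction. With $\epsilon_1=K\Lambda/(5b)$ we obtain
$$\log\frac{p_a}{p_0}\ge aM-\frac{a^2h^2}2-|a|\epsilon_1.\tag{3}$$

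Each $p_a$ is a probability density, so $\mathbb E_{p_0}[p_a/p_0]=1$. By (3),
$$\mathbb E_{p_0}e^{aM}\le\exp\big(a^2h^2/2+|a|\epsilon_1\big)\qquad\text{for all }a\in\mathbb R.$$
Markov's inequality with $a=-\sqrt{2\ell}/h$ shows that $-M\le\epsilon_1+h\sqrt{2\ell}$, except with $p_0$-probability at most $e^{-\ell}\le\delta$. On this event, (3) with $a=1$ gives
$$\log\frac{p_0}{p_1}\le2\epsilon_1+\frac{h^2}2+h\sqrt{2\ell}.$$
The assumption on $b$ gives $\epsilon_1\le\epsilon/5$ and $h\le\epsilon/(4\sqrt\ell)$, so the right side is at most $\epsilon$. This proves $(\epsilon,\delta)$-DP.

**Option II.** Let $q_0,q_1$ be the densities of one trial under $S,S'$. Let $Z_0,Z_1\ge e^{-K}/2$ be the success probabilities. Success is determined by the run alone, and the selected run has density $p_a=q_a\mathbf 1\{D\le1\}/Z_a$ for $a\in\{0,1\}$.

Under $q_0$ and conditionally on $z_{t_0}$, the variable $M$ is a centered Gaussian with variance at most $h^2$. Put
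$$\epsilon_2=h^2/2+h\sqrt{2(K+\ell)}\le\epsilon/2.$$
The set $B=\{q_0>e^{\epsilon_2}q_1\}$ then has $q_0(B)\le e^{-K}\delta/4$, so $p_0(B)\le\delta/2$. By symmetry, $p_1(q_1>e^{\epsilon_2}q_0)\le\delta/2$, which implies $Z_0\ge e^{-\epsilon_2}(1-\delta/2)Z_1$. Thus every event $E$ satisfies
$$(1-\delta/2)\,p_0(E\setminus B)\le e^{2\epsilon_2}p_1(E).$$
It follows that $p_0(E)\le e^\epsilon p_1(E)+\delta$. ∎

## B Proof of Theorem 5.2

**Lemma B.1 (Descent).** Let $z_0=(x_0,w)$ and $z_{t+1}=z_t-\eta(R(z_t)+e_t)$ for arbitrary vectors $e_t$. With $D=\|w_T-y_0\|$,
$$\sum_{t<T}\mathfrak M(\mathcal Pz_t)^2\le640(1+D^2)+8\sum_{t<T}\|e_t\|^2.$$

We also use the vector Hoeffding inequality [17, Theorem 3.5]. If $\bar v$ is the average of $b$ independent centered Euclidean vectors of norm at most $2$, then $\mathbb P(\|\bar v\|\ge u)\le2e^{-bu^2/8}$. Integrating this tail gives $\mathbb E\exp(b\|\bar v\|^2/16)\le3$.

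*Proof of Theorem 5.2.* The selected run has the form in Lemma B.1 with $e_t=v_t+\zeta_t$, where
$$v_t=\nabla F_t(\mathcal Pz_t)-\nabla F(\mathcal Pz_t).$$
Let $\mathbb E_0$ refer to the law under which the dataset, a uniform $w\in\mathcal W$ and a Gaussian $\zeta$ are independent. Under this law, $z_t$ is independent of batch $t$. Successive conditioning and a Gaussian integral give
$$\mathbb E_0\exp\Big(\frac b{16}\sum_t\|v_t\|^2\Big)\le3^T,\qquad\mathbb E_0\exp\Big(\frac1{4\sigma^2}\sum_t\|\zeta_t\|^2\Big)=2^{T(d+k)/2}.$$

Under either option, the joint law of the dataset and the selected $(w,\zeta)$ has density at most $2e^K$ with respect to this product law. By Jensen's inequality, $\mathbb EV\le\log(2e^K)+\log\mathbb E_0e^V$ for every $V\ge0$. Using $K=2kT$ and $k\le d$, we obtain
$$\mathbb E\sum_t\|v_t\|^2\le\frac{64kT}b,\qquad\mathbb E\sum_t\|\zeta_t\|^2\le16\sigma^2dT.$$
The second bound is trivial when $\sigma=0$.

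Under Option II we have $D\le1$. Under Option I, fix a good $\zeta$. Lemma A.1 gives
$$\mathbb P(D>2+u)\le|\mathcal W|e^{-K(1+u)}\le e^{-u}\qquad(u\ge0),$$
so the conditional expectation of $D^2$ is at most $10$. In Option I the noise is Gaussian, and we use $\mathfrak M\le1$ when it is not good. Lemma B.1 now yields, for both options,
$$\mathbb E\,\mathfrak M(\hat z)^2\le\frac{7040}T+\frac{1024k}b+257\sigma^2d,$$
which implies (2).

Take $T=\lceil3\cdot10^4/\alpha^2\rceil$, $\sigma^2=1/(dT)$ and $b\ge kT$. Then (2) gives $\mathbb E\,\mathfrak M(\hat z)\le\alpha$. Part 1 follows with $b=kT$. Parts 2 and 3 follow by taking the smallest such $b$ that also satisfies Theorem 5.1.

Each run uses $n$ gradients, and either option computes at most $2|\mathcal W|$ runs in expectation. ∎

## C Proof of Theorem 5.3

For parts 1 and 2 we construct a payoff whose stationary points reveal the end of a long hidden path. Each record shows only a random part of the path. Symbols introduced in this appendix and in Appendices D.3–D.5 are local to them.

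### C.1 A Hidden Path

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Call a smooth map *tame* if it and its first two derivatives are bounded in norm by absolute constants.

For large $m$, a random choice gives unit vectors $v_0,\dots,v_N\in\mathbb R^m$ with $|\langle v_u,v_{u'}\rangle|\le10^{-4}$ for $u\ne u'$, where $N\ge2^{cm}$ is a multiple of $16$. Suppose that $\|s\|\le2$ and that $j$ of these vectors satisfy $\langle s,v_u\rangle\ge0.1$. Summing them gives $0.1j\le2\sqrt{j+10^{-4}j^2}$, and hence
$$j\le500.\tag{4}$$

Let $\pi$ be a permutation of $\{1,\dots,N\}$. Put $a_i=v_{\pi(i)}$ for $1\le i\le N$ and $a_i=v_0$ for $i\le0$. For $0\le i<N$ define
$$e_i(s)=\psi(4-\|s\|^2)\;\psi(10\langle s,a_i\rangle-2)\;\psi\Big(1-\sum_{u:\,v_u\notin\{a_{i-1},a_i,a_{i+1}\}}\psi(10\langle s,v_u\rangle-1)\Big),$$
and set $e_i=0$ for all other $i$. These functions are tame by (4). The definition gives two further properties.

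- **(E1)** If $e_i(s)>0$, then $\|s\|<2$, $\langle s,a_i\rangle>0.2$, and $e_{i'}(s)=0$ whenever $|i-i'|\ge2$.
- **(E2)** If $s$ is within $1/20$ of a segment $[a_i,a_{i+1}]$ with $0\le i\le N-2$, then $e_i(s)=1$ or $e_{i+1}(s)=1$.

For (E2), one endpoint has inner product at least $0.3$ with $s$, and every $v_u$ other than the endpoints has inner product below $0.1$.

Let $E=\sum_ie_i$. Where $E>0$, define
$$\iota=\frac1E\sum_iie_i,\qquad\tau=\iota+4\psi(2E-1)-2.$$
By (E1), $|i-\iota|<1$ whenever $e_i>0$.

Let $\beta(t)=\psi(t+1)-\psi(t)$. This function is nonnegative, vanishes for $|t|\ge1$, and satisfies $\sum_{j\in\mathbb Z}\beta(t-j)=1$. For $1\le j\le N-5$ put
$$\omega_j=\psi(4E-1)\,\beta(\tau-j),\qquad\phi_j(s)=\psi\Big(8\sum_{|i-j|\le3}e_i(s)\Big)\langle a_j-a_0,s\rangle,$$
with $\omega_j=0$ where $E=0$. Define
$$\Gamma(s)=a_0+\sum_{j=1}^{N-5}\omega_j(s)(a_j-a_0).$$
Then $\|\Gamma\|\le1$, and $\Gamma(s)=a_0$ for $\|s\|\ge2$.

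Call $s$ *terminal* if $\|s\|\le2$ and $\langle s,a_i\rangle>0.2$ for some $i>N-16$.

**Lemma C.1.** If $\|s-\Gamma(s)\|\le1/20$, then $s$ is terminal.

We need two structural facts about $\Gamma$. Both use the implication
$$\omega_j(s)>0\ \text{ and }\ e_i(s)>0\quad\Longrightarrow\quad|i-j|\le3,\tag{5}$$
which holds because $|i-\iota|<1$, $|\iota-\tau|\le2$ and $|\tau-j|<1$.

**Locality.** Define *tile $j$* to consist of the color $j\bmod8$ and the window $(\pi(j-5),\dots,\pi(j+5))$, with $\pi(0)=0$ and blanks at negative positions. The index $j$ itself is not recorded.

The value of $\omega_j$ is unchanged if all $e_i$ with $|i-j|\ge5$ are dropped from $E$ and $\iota$. Indeed, if a dropped term is positive, then any remaining positive term has $|i-j|=4$, and both versions vanish. Thus $\omega_j$ is a fixed smooth function of $e_{j-4},\dots,e_{j+4}$.

It follows that $\omega_j$ and $\phi_j$ are tame and are determined by tile $j$. By (4), all but a bounded number of them vanish near any given point. Sums over arbitrary subsets of tiles are therefore tame too.

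**Representation by eight gradients.** For a color $\gamma$, put $\Omega_\gamma=\sum_{j\equiv\gamma}\omega_j$ and $g_\gamma=\sum_{j\equiv\gamma}\phi_j$. On the open set $\{\omega_j>0\}$ we have $E>1/4$. There, (5) shows that $\phi_j(s)=\langle a_j-a_0,s\rangle$, and that $\omega_{j'}=\phi_{j'}=0$ for every other $j'$ of the same color. Hence
$$\Gamma=a_0+\sum_\gamma\Omega_\gamma\nabla g_\gamma.\tag{6}$$

### C.2 The Payoff

We use copies of $\Gamma$ to supply the scalar coefficients in (6), adapting the gadget of [5, 6]. Let $Q$ and $I$ be positive integers and let $\lambda\ge1$. For $\nu=(\gamma,q)$ with $1\le q\le Q$, write $g_\nu=g_\gamma$ and
$$t_\nu=\psi(Q\Omega_\gamma-q+1)=\sum_{j\equiv\gamma}\psi(Q\omega_j-q+1).$$
The variables are $s\in\mathbb R^m$ and $p_{\nu,i},r_{\nu,i}\in\mathbb R^m$ for $|i|\le I$. We call $s$ and the $p_{\nu,i}$ *registers*. Put $o_\nu=\psi(2\sum_i\|r_{\nu,i}\|^2-1)$ and
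$$\begin{aligned}H={}&\lambda\Big(\frac12\|s-a_0\|^2-\frac1Q\sum_\nu o_\nu\,g_\nu(s)\Big)\\&+\sum_{\nu,i}\Big(\langle p_{\nu,i},r_{\nu,i}\rangle+\frac i{200}\|r_{\nu,i}\|^2-t_\nu(s)\,\psi(2-\|r_{\nu,i}\|^2)\,\langle\Gamma(p_{\nu,i}),r_{\nu,i}\rangle\Big).\end{aligned}$$

**Lemma C.2.** There are absolute constants $Q,I,\lambda$ and $\vartheta>0$ such that every point with $\|\nabla H\|\le\vartheta$ has a terminal register.

Fix these constants and let $B=8Q(2I+1)$. Take $m=\lfloor k/(B+1)\rfloor$, which is large when $k_0$ is large.

**Records.** An *informative record* $\xi$ is a pair of independent, uniformly random subsets of the tiles, each given as an unordered set. Define $H_\xi$ from $H$ as follows. In $g_\nu$ and $t_\nu$, replace the sum over tiles by twice the sum over the first subset. In $\Gamma-a_0$, do the same with the second subset. Then $H_\xi$ is determined by $\xi$, and $\mathbb E[H_\xi\mid\pi]=H$.

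Make the invertible linear change of variables
$$x=\Big(\sqrt\lambda\,s,\ \Big(\frac{p_{\nu,i}+(\frac i{200}+1)r_{\nu,i}}{\sqrt2}\Big)_{\nu,i}\Big),\qquad y=\Big(\frac{p_{\nu,i}+(\frac i{200}-1)r_{\nu,i}}{\sqrt2}\Big)_{\nu,i}.$$
This map and its inverse have norms bounded by absolute constants. In the new variables,
$$H_\xi=\tfrac12(\|x\|^2-\|y\|^2)+V_\xi(x,y),$$
where $|V_\xi(0)|$ and the first two derivatives of $V_\xi$ are bounded by an absolute constant $\rho\ge1$. We pad the dimensions to $d$ and $k$ with coordinates that appear only in the quadratic part.

Define $f(z;\xi)=\kappa\rho^{-2}H_\xi(\rho z)$. For a small absolute constant $\kappa\le1$, Assumption 3.1 holds on the unit balls. We also include a *null record*, whose loss is zero.

If a distribution gives total mass $\theta$ to informative records, then $J\nabla F(z)=\theta\kappa(z+u(z))$ with $\|u(z)\|\le1$. Hence $z-J\nabla F(z)\in\mathcal Z$, and so
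$$\mathfrak M(z)=\|\nabla F(z)\|.\tag{7}$$

Let $F_\pi=\mathbb E[f(\cdot;\xi)\mid\pi]$. By Lemma C.2 there is an absolute constant $c_0$ such that $\|\nabla F_\pi(z)\|\ge2c_0$ unless $\rho z$ has a terminal register.

**Lemma C.3 (The end is hidden).** Let $\pi$ be uniform. Let $\hat z$ be computed from $L$ informative records that are independent given $\pi$. Then $\rho\hat z$ has a terminal register with probability at most $C\,2^{20L}/N$.

### C.3 Main Proof

*Proof of parts 1 and 2.* Put $\bar\epsilon=1$ in part 1 and $\bar\epsilon=\epsilon+\delta$ in part 2. Changing one record changes the law of the output by at most $\bar\epsilon$ in total variation. We use the principle that such stability implies generalization [4].

Let $L=\lfloor(\log_2N)/40\rfloor\ge ck$. Draw a uniform $\pi$ and then informative records $\xi_1,\dots,\xi_L$. Let $\Xi$ give mass $\theta/L$ to each $\xi_i$ and the remaining mass to the null record, where
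$$\theta=\min\Big\{1,\frac{c_0^2L}{64\,n\bar\epsilon}\Big\}.$$
Let $\hat z$ be the output of the algorithm on $n$ samples from $\Xi$. For large $k_0$, Lemma C.3 gives $\mathbb E\|\nabla F_\pi(\hat z)\|\ge c_0$.

Replacing one $\xi_i$ changes $n\theta/L$ samples in expectation. It therefore changes the law of $\hat z$ by at most $n\theta\bar\epsilon/L\le c_0^2/64$ in total variation.

Put $\Delta_i(z)=\nabla f(z;\xi_i)-\nabla F_\pi(z)$, so that $\|\Delta_i\|\le2$. Let $\hat z'$ be the output when $\xi_i$ is resampled given $\pi$. For $j\ne i$ we have $\mathbb E\langle\Delta_i(\hat z'),\Delta_j(\hat z')\rangle=0$. This inner product lies in $[-4,4]$, so $\mathbb E\langle\Delta_i(\hat z),\Delta_j(\hat z)\rangle\le c_0^2/8$. Hence, for large $k_0$,
$$\mathbb E\Big\|\frac1L\sum_i\Delta_i(\hat z)\Big\|^2\le\frac4L+\frac{c_0^2}8\le\frac{c_0^2}4.$$
By (7),
$$\mathbb E\,\mathfrak M(\hat z)=\theta\,\mathbb E\Big\|\nabla F_\pi(\hat z)+\frac1L\sum_i\Delta_i(\hat z)\Big\|\ge\frac{\theta c_0}2.$$
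Some realization of $\Xi$ attains at least this average. ∎

*Proof of part 3.* We follow the fingerprinting argument of [8, 21]. Take $f(x,y;\xi)=\|x-\xi\|^2/4$ for $\xi\in\{\pm d^{-1/2}\}^d$, together with a null record. Put
$$L=\Big\lfloor\sqrt{\frac d{32\log(1/\delta)}}\Big\rfloor\ge1,\qquad\theta=\min\Big\{1,\frac{L\log(1/\delta)}{15\,n\epsilon}\Big\}.$$
Draw $\mu$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Draw $\xi_1,\dots,\xi_L$ independently, each with independent coordinates and mean $\mu$. Form $\Xi$ as above. Then $\mathfrak M(x,y)=\theta\|x-\bar\xi\|/2$, where $\bar\xi$ is the average of the $\xi_i$. It suffices to show that the primal output satisfies $\mathbb E\|\hat x-\bar\xi\|>1/12$. Suppose that it does not.

Differentiating the product law gives
$$\mathbb E\Big[\hat x_j\sum_i(\xi_{ij}-\mu_j)\,\Big|\,\mu\Big]=\Big(\frac1d-\mu_j^2\Big)\frac{\partial}{\partial\mu_j}\mathbb E[\hat x_j\mid\mu].$$
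We integrate by parts, sum over $j$, and use $\mathbb E\langle\bar\xi,\mu\rangle=1/3$. This yields
$$\sum_i\mathbb E\langle\hat x,\xi_i-\mu\rangle=2\,\mathbb E\langle\hat x,\mu\rangle\ge\frac12.$$
The summands have equal expectations, and each inner product is at most $2$. So the event $\langle\hat x,\xi_1-\mu\rangle\ge1/(4L)$ has probability at least $1/(8L)$.

Condition on which atom each of the $n$ samples uses, and let $G$ be the number that use $\xi_1$. If the algorithm receives an independent copy of $\xi_1$ in those places, Hoeffding's inequality bounds the probability of the event by $e^{-d/(32L^2)}\le\delta$. Group privacy and $G\sim\mathrm{Bin}(n,\theta/L)$ now give
$$\frac1{8L}\le\delta\,\mathbb E[(1+G)e^{G\epsilon}]\le\frac\delta\epsilon\,\mathbb Ee^{2G\epsilon}\le\frac\delta\epsilon\,e^{7n\theta\epsilon/L}<\frac{\sqrt\delta}\epsilon\le\frac1{\sqrt d}.$$
For $k_0\ge8$ we have $\log(1/\delta)\ge2$, and so $8L\le\sqrt d$. This is a contradiction. ∎

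## D Proof of Technical Lemmas

### D.1 Proof of Lemma A.1

The dual block of (1) is $w_{t+1}=A(w_t)-g_t(w)$, where
$$A(v)=v+\tfrac1{10}(v-\mathcal P_{\mathcal Y}v),\qquad g_t(w)=\eta\big(\nabla_yF_t(\mathcal Pz_t)+\zeta_t^y\big),$$
and $\zeta_t^y$ is the dual block of $\zeta_t$. Each $g_t$ is continuous in the starting point $w$. Since $\zeta$ is good, $\sum_t\|g_t(w)\|\le T$.

The map $A$ moves points along normal rays of $\mathcal Y$. It is a bijection with inverse $A^{-1}(v)=(10v+\mathcal P_{\mathcal Y}v)/11$. This inverse is nonexpansive and fixes $y_0$.

Given $w$, define a sequence backward in time by
$$v_T=y_0,\qquad v_t=A^{-1}\big(v_{t+1}+g_t(w)\big).$$
Then $\|v_0-y_0\|\le T$. So $w\mapsto v_0$ is a continuous self-map of the ball of radius $T$ around $y_0$, and Brouwer's theorem gives a fixed point $w^*$.

For $w=w^*$, the sequences $v_t$ and $w_t$ have the same initial value and satisfy the same forward recursion. Hence $w_T=y_0$, that is, $D(w^*,\zeta)=0$. The miss is $\Lambda$-Lipschitz in $w$, so the nearest point of $\mathcal W$ has miss at most $1$. ∎

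### D.2 Proof of Lemma B.1

For $z\in\mathbb R^{d+k}$ write $p=\mathcal Pz$ and $\nu=z-p$. We have $p=\mathcal P(p+4\nu)$ and $-J\nabla F(p)=4\nu-JR(z)$. Since $\mathcal P$ is nonexpansive,
$$\mathfrak M(\mathcal Pz)\le\|R(z)\|.\tag{8}$$

Define the potential
$$\Phi(z)=F(\mathcal Pz)+\tfrac18\langle R(z),JR(z)\rangle.$$
Consider a step from $z$ to $z+\Delta$. Write $R=R(z)$, and let $\Delta p$, $\Delta\nu$, $\Delta R$ be the increments. Then $\Delta=\Delta p+\Delta\nu$.

In each of the two blocks, the projection property gives $\langle\nu,\Delta p\rangle\le0\le\langle\nu+\Delta\nu,\Delta p\rangle$. Therefore
$$|\langle J\nu,\Delta p\rangle|\le\langle\Delta\nu,\Delta p\rangle\le\|\Delta\|^2/4.$$
By smoothness and $\nabla F(p)=R-4J\nu$, the first term of $\Phi$ increases by at most
$$\langle R,\Delta p\rangle+\tfrac32\|\Delta\|^2.$$
We also have $\|\Delta R-4J\Delta\nu\|\le\|\Delta\|$ and $\|\Delta R\|\le5\|\Delta\|$. So the second term of $\Phi$ increases by at most
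$$\langle R,\Delta\nu\rangle+\tfrac14\|R\|\|\Delta\|+\tfrac{25}8\|\Delta\|^2.$$
Adding the two bounds gives
$$\Phi(z+\Delta)-\Phi(z)\le\langle R,\Delta\rangle+\tfrac14\|R\|\|\Delta\|+5\|\Delta\|^2.$$
For $\Delta=-\eta(R+e)$ and $\eta=1/40$, the right side is at most
$$\eta\big(-\tfrac12\|R\|^2+\tfrac54\|R\|\|e\|+\tfrac14\|e\|^2\big)\le\eta\big(-\tfrac14\|R\|^2+2\|e\|^2\big).$$
Summing over $t$ yields
$$\sum_{t<T}\|R(z_t)\|^2\le160\big(\Phi(z_0)-\Phi(z_T)\big)+8\sum_{t<T}\|e_t\|^2.$$

Since $x_0\in\mathcal X$, the primal block of $R(z_0)$ has norm at most $1$, so $\Phi(z_0)\le9/8$. The dual block of $R(z_T)$ has norm at most $1+4D$, so $\Phi(z_T)\ge-1-(1+4D)^2/8$. Hence $\Phi(z_0)-\Phi(z_T)\le4(1+D^2)$, and (8) completes the proof. ∎

### D.3 Proof of Lemma C.1

Suppose that $\|s-\Gamma(s)\|\le1/20$ and that $s$ is not terminal. By (E1), $e_i(s)=0$ for $i>N-16$. With $h=\psi(4E-1)$ we therefore have
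$$\Gamma(s)=(1-h)a_0+h\sum_j\beta(\tau-j)a_j,$$
where the second term is absent if $h=0$. If $e_i(s)>0$, then $\langle\Gamma(s),a_i\rangle>0.15$. So the vector $a_i$ must appear with positive weight in this convex combination.

We first show that $\Gamma(s)$ lies on one of the segments in (E2). This is clear if $h\in\{0,1\}$. If $0<h<1$, then $E<1/2$ and $\tau=\iota-2$. Suppose that $e_i(s)>0$ for some $i\ge1$. Every $j$ with $\beta(\tau-j)>0$ satisfies $j<\iota-1<i$, so $a_i$ does not appear, which is impossible. Hence $\iota=0$ and $\Gamma(s)=a_0$.

By (E2), $E\ge1$. Thus $h=1$ and $\tau=\iota+2$. Take any $i$ with $e_i(s)>0$. Every $j$ with $\beta(\tau-j)>0$ now satisfies $j>\iota+1>i$. Again $a_i$ does not appear, a contradiction. ∎

### D.4 Proof of Lemma C.2

Write $(p,r)=(p_{\nu,i},r_{\nu,i})$, $\chi=\psi(2-\|r\|^2)$ and $\chi'=\psi'(2-\|r\|^2)$. Let $\Gamma'$ be the Jacobian of $\Gamma$. Then
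$$\nabla_pH=r-t_\nu\chi\,\Gamma'(p)^\top r,\tag{9}$$
$$\nabla_rH=p-t_\nu\chi\,\Gamma(p)+\Big(\frac i{100}+\mu_\nu+2t_\nu\chi'\langle\Gamma(p),r\rangle\Big)r,\tag{10}$$
where
$$\mu_\nu=-\frac{4\lambda}Q\,g_\nu(s)\,\psi'\Big(2\sum_{i'}\|r_{\nu,i'}\|^2-1\Big).$$
The number $\mu_\nu$ does not depend on $i$. It satisfies $|\mu_\nu|\le C_1\lambda$, with $C_1$ independent of $Q$. Set $I=\lceil100C_1\lambda\rceil$ and $\vartheta=1/(100(2I+1))$. The constants $C_2,C_3,C_4$ below do not depend on $Q$ or $\lambda$.

Suppose that $\|\nabla H\|\le\vartheta$ and that no register is terminal.

**The values $o_\nu$ copy the values $t_\nu$.** If $t_\nu=0$, then (9) gives $\sum_i\|r_{\nu,i}\|^2\le\vartheta^2$, so $o_\nu=0$.

If $t_\nu=1$, choose $i$ with $|i/100+\mu_\nu|\le1/100$. If this copy had $\|r\|\le1$, then $\chi=1$ and $\chi'=0$, and (10) would give $\|p-\Gamma(p)\|\le1/50$. This contradicts Lemma C.1. So $\|r\|>1$ and $o_\nu=1$.

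We have $t_{(\gamma,q)}=1$ for $q\le Q\Omega_\gamma$ and $t_{(\gamma,q)}=0$ for $q\ge Q\Omega_\gamma+1$. Hence
$$\Big|\frac1Q\sum_qo_{(\gamma,q)}-\Omega_\gamma(s)\Big|\le\frac1Q.\tag{11}$$

**The copies have little effect on $s$.** If $\|r\|>\vartheta$, then the second term of (9) is nonzero. This forces $\|r\|\le\sqrt2$ and $\|p\|\le2$. Equation (10) then gives $|i/100+\mu_\nu|\,\|r\|\le C_2$. Therefore
$$\sum_i\|r_{\nu,i}\|\le\sum_{|i|\le I}\Big(\vartheta+\min\Big\{2,\frac{C_2}{|i/100+\mu_\nu|}\Big\}\Big)\le C_3\log(I+2).\tag{12}$$

**The register $s$ is a fixed point.** The remaining derivative is
$$\nabla_sH=\lambda\Big(s-a_0-\frac1Q\sum_\nu o_\nu\nabla g_\nu\Big)-\sum_\nu\nabla t_\nu\sum_i\psi(2-\|r_{\nu,i}\|^2)\langle\Gamma(p_{\nu,i}),r_{\nu,i}\rangle.$$
There are $8Q$ indices $\nu$, and $\|\nabla t_\nu\|\le CQ$. Combining (6), (11) and (12) gives
$$\|s-\Gamma(s)\|\le\frac{C_4}Q+\frac{\vartheta+C_4Q^2\log(I+2)}\lambda.$$
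Choose $Q$ large and then $\lambda$ large. Since $I=O(\lambda)$, the right side is then at most $1/20$. Lemma C.1 makes $s$ terminal, a contradiction. ∎

### D.5 Proof of Lemma C.3

Call a position $j\in\{1,\dots,N\}$ *unseen* if $j>N-5$ or if tile $j$ belongs to none of the $2L$ subsets. Call a multiple $p$ of $16$ in $[16,N]$ a *cut* if every position in $[p-4,p+5]\cap[1,N]$ is unseen. No observed window crosses a cut.

The position $N$ is always a cut. Each other multiple of $16$ is a cut independently with probability $2^{-20L}$. Let the cuts be $p_1<\dots<p_{G+1}=N$, so that $G\sim\mathrm{Bin}(N/16-1,2^{-20L})$. They delimit $G$ segments $(p_l,p_{l+1}]$.

Rotate these segments cyclically, moving the entries of $\pi$ and the membership indicators of the positions together. Each segment has length divisible by $16$, and its first five and last five positions are unseen. The rotation therefore preserves all observed windows and colors, so the records do not change. The cuts of the new outcome are exactly the boundaries of the moved segments. Thus rotation is a bijection on the outcomes with a given $G\ge1$. It preserves probability, because all outcomes are equally likely.

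Fix the internal randomness of the algorithm. By (4), the registers of its output that have norm at most $2$ have inner product above $0.2$ with at most $C_5=500(B+1)$ of the vectors $v_u$. A terminal register requires one of these vectors to belong to the last segment. This happens in at most $C_5$ of the $G$ rotations. Counting $G=0$ as a success, the probability of a terminal register is at most
$$\mathbb E\min\Big\{1,\frac{C_5}G\Big\}\le(C_5+1)\,\mathbb E\frac1{G+1}\le\frac{16(C_5+1)\,2^{20L}}N.\qquad∎$$
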